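\documentclass[12pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\WLO}{W^{\mathrm{lo}}}
\newcommand{\WSLO}{W^{\mathrm{slo}}}
\newcommand{\NWMS}{\textsc{nwms}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}

\title{Optimal Level Weights for Local-Optimality of Regular Tanner Codes over the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A local-optimality certificate for a Tanner code is specified by a degree $d$, a height, and level weights that are fixed in advance. We determine the least height that suffices near the noise threshold of local-optimality, and the weights that attain it. We consider $(d_L,d_R)$-regular codes of length $N$ over the Gaussian channel, with $d<d_R$ and $b=(d_L-1)(d-1)\geqslant2$. The gap $\eps$ to the threshold tends to zero, and the girth is at least $16\log_b(\eps^{-1}\ln N)$. In this setting the least height is $\log_b\ln N+(a+o(1))/\sqrt\eps$ for a constant $a>0$. It is attained by squared-sine weights preceded by zeros, and this choice is asymptotically unique. Unit weights need height $\Theta(\sqrt{\ln N}/\eps)$. For logarithmic girth, the results extend to heights that are a small power of $N$.
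\end{abstract}

\section{Introduction}\label{sec:intro}

Local-optimality is a combinatorial condition that certifies a codeword as the maximum-likelihood (ML) codeword. The height of a certificate is also the number of iterations spent on verifying it. Halabi and Even~\cite{HE12} proved that certificates form a hierarchy with respect to the height. In their simulations with unit level weights, the heights needed were much larger than the girth, and they noted that no analytic explanation was known to them. We study two questions that this observation raises:
(1)~How large must the height be at a given distance from the noise threshold?
(2)~Which level weights make it smallest?

\emph{Previous Work:}
Koetter and Vontobel~\cite{KV06} analyzed linear-programming (LP) decoding by means of subtrees of the computation tree. Arora, Daskalakis and Steurer~\cite{ADS09} introduced level weights and local-optimality, and bounded the failure probability by a recursion on a tree. Their method was extended to the Gaussian channel in~\cite{HE11}, where $(3,6)$-regular codes of logarithmic girth are certified up to noise level $\sigma=0.735$. These analyses use particular weights, and the height is less than a quarter of the girth.

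The deterministic theory was freed from the girth in~\cite{Von10,EH11}. In particular, \cite{EH11} introduced the degree parameter and the \emph{normalized weighted min-sum} (\NWMS) decoder. Jian and Pfister~\cite{JP11} used discounted dynamic programming, which corresponds to geometric weights, to study weighted min-sum decoding with arbitrarily many iterations. We know of no earlier result on the rate at which certificates approach their threshold, or on the optimality of any choice of weights.

Several ideas that we use come from elsewhere. Reserving the levels near the root for a union bound over all roots goes back to~\cite{KV06,ADS09}. Our tree recursion is the one in~\cite{ADS09,EH11}, and it is of max-type in the sense of~\cite{AB05}. The squared sine is the classical minimizer of Fisher information on an interval~\cite{Hub74,Bic81}. Tapered weights are also known to accelerate linear ergodic averages~\cite{DY18}. Our setting differs in that the weighted average is maximized over subtrees, and the maximizer adapts to the taper.

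\emph{Contribution:}
We consider $(d_L,d_R)$-regular Tanner codes over the binary-input Gaussian channel, with a degree parameter $d<d_R$ such that $b=(d_L-1)(d-1)\geqslant2$. This includes regular low-density parity-check (LDPC) codes with $d_L,d_R\geqslant3$ and $d=2$. The weights may not depend on the channel output. Local-optimality then has a noise threshold $\sigma^*$ on graphs of large girth. Suppose that the noise level is $\sigma^*-\eps$, where $\eps\to0$, and that the girth is at least $16\log_b(\eps^{-1}\ln N)$. Theorem~\ref{thm:main} gives the following least heights of a certificate.
\begin{center}
\begin{tabular}{ll}
\hline
Level weights & Least height\\
\hline
unit & $\Theta(\sqrt{\ln N}/\eps)$\\
best monotone & $\log_b\ln N+\Theta(1/\eps)$\\
best overall & $\log_b\ln N+(a+o(1))/\sqrt\eps$\\
\hline
\end{tabular}
\end{center}
The last line is attained by $\lceil\log_b\ln N\rceil$ zeros followed by one arch of a squared sine. Every asymptotically optimal weight vector is close to this one in $\ell_1$. The upper bounds hold for strong local-optimality, and the lower bounds hold even for ordinary local-optimality.

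The proof has two parts. (1)~On the infinite tree, slowly varying weights lose a positive constant times their discrete Fisher information, up to lower-order terms. (2)~The tree recursion approximates the recursion on the Tanner graph with an error that does not grow with the height. The second part allows heights that are exponential in the girth.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. In Section~\ref{sec:width} we define the width of a weight vector and state the key expansion, whose proof is in Appendix~\ref{app:expansion}. We minimize the width in Section~\ref{sec:optimal}, and pass from the tree to finite graphs in Section~\ref{sec:girth}. The bounds on the height are proved in Section~\ref{sec:height} and discussed in Section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Parameters.}
Let $G$ be a $(d_L,d_R)$-regular Tanner graph with $N$ variable nodes and girth $g$. Throughout, we fix $2\leqslant d<d_R$, set
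\[
b\triangleq(d_L-1)(d-1),\qquad B\triangleq(d_L-1)(d_R-1),
\]
and assume that $b\geqslant2$. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $d_L,d_R,d$ unless stated otherwise. For a sequence $w$, we write $\norm w$ for its $\ell_1$ norm. Concatenation is denoted by $\circ$.

\paragraph{Deviations.}
The computation tree of a variable node $v$ consists of the backtrackless paths that start at $v$. Paths of length $2t$ form \emph{level} $t$. A \emph{$d$-tree} with $H$ levels is a subtree that reaches level $H$, keeps all children of its variable nodes above level $H$, and keeps exactly $d-1$ children of each of its local-code nodes. A \emph{reduced $d$-tree} is defined in the same way, except that one child of the root is omitted.

A \emph{weight vector of height $H$} is a non-negative vector $w=(w_1,\ldots,w_H)$, normalized so that $\norm w=1$. We set $w_t=0$ for all other $t\in\Z$. For a $d$-tree or a reduced $d$-tree $\calT$, let
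\[
\beta_{\calT,w}(v)\triangleq\sum_{t=1}^Hw_t\cdot\big(\text{fraction of the level-$t$ paths of $\calT$ that end at $v$}\big).
\]
On a regular graph these are the deviations and the reduced deviations of~\cite{HE12}, up to a positive factor.

\begin{definition}[\cite{EH11,HE12}]
A codeword $x$ is \emph{$(H,w,d)$-locally optimal} w.r.t.\ $\lambda\in\R^N$ if $\sum_v(-1)^{x_v}\lambda_v\beta_{\calT,w}(v)>0$ for every $d$-tree $\calT$ with $H$ levels. It is \emph{strongly} $(H,w,d)$-locally optimal if this holds for every reduced $d$-tree with $H$ levels.
\end{definition}

Suppose that $d$ is at most the minimum distance of every local code, and that $\lambda$ is the vector of log-likelihood ratios. Then a locally optimal codeword is the unique ML codeword and the unique LP optimum~\cite{EH11}.

\paragraph{The Gaussian channel.}
Let $x$ be transmitted over the binary-input additive white Gaussian noise channel with noise variance $\sigma^2$. Then $(-1)^{x_v}\lambda_v=2\sigma^{-2}(1-\sigma z_v)$, where the $z_v$ are independent standard normal variables. Let $\WLO(w)$ and $\WSLO(w)$ be the maxima of $\langle z,\beta_{\calT,w}\rangle$ over $d$-trees and over reduced $d$-trees, respectively. The entries of $\beta_{\calT,w}$ sum to one, so
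\begin{equation}\label{eq:criterion}
\begin{aligned}
x\text{ is locally optimal}&\iff\WLO(w)<1/\sigma,\\
x\text{ is strongly locally optimal}&\iff\WSLO(w)<1/\sigma.
\end{aligned}
\end{equation}
Appending zeros to $w$ changes neither maximum.

\paragraph{Dynamic programming.}
Split $B$ indices into $d_L-1$ groups of size $d_R-1$. A \emph{selection} is a set of $b$ indices, $d-1$ from each group. For $y\in\R^B$, define
\[
m(y)\triangleq\max_{S\text{ a selection}}\ \frac1b\sum_{i\in S}y_i.
\]
The function $m$ is convex and positively homogeneous, and it commutes with adding a constant to all coordinates. It is $1$-Lipschitz in $\ell_\infty$ and $b^{-1/2}$-Lipschitz in $\ell_2$.

A \emph{state} is an edge $e=(v,J)$ of $G$, where $v$ is a variable node. Its \emph{children} are the $B$ edges $(v',J')$ such that $J'\neq J$ is a neighbor of $v$ and $v'\neq v$. They are grouped according to $J'$. Let $V_t\equiv0$ for $t>H$, and let
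\[
V_t(e)\triangleq w_tz_v+m\big((V_{t+1}(e'))_{e'\text{ a child of }e}\big)\qquad(0\leqslant t\leqslant H).
\]
Maximizing level by level gives
\begin{equation}\label{eq:dp}
\WLO(w)=\max_v\frac1{d_L}\sum_{J\sim v}V_0(v,J)\ \leqslant\ \max_eV_0(e)=\WSLO(w).
\end{equation}

\paragraph{Gaussian concentration.}
Let $F$ be an $s$-Lipschitz function of independent standard normal variables. We use the following standard facts~\cite{Led01}. The variance of $F$ is at most $s^2$, and $\Pr\{F-\E F>xs\}\leqslant e^{-x^2/2}$ for $x\geqslant0$. The expected maximum of $n$ centered variables of this kind is at most $s\sqrt{2\ln n}$. By Gaussian isoperimetry, $F$ has the law of $f(Z)$, where $Z$ is standard normal and $f$ is non-decreasing and $s$-Lipschitz.

\section{The Width of a Weight Sequence}\label{sec:width}

Consider the infinite $B$-ary tree, with the children of every node grouped as above, and with independent standard normal variables on the nodes. A rooted subtree is \emph{selected} if the children of each of its nodes form a selection. Let $w\in\ell_1(\Z)$ vanish for all large $t$, and define
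\[
Y_t\triangleq\max_{\calT\text{ selected}}\ \sum_{j\geqslant0}w_{t+j}\cdot\big(\text{average of the variables at depth $j$ of $\calT$}\big).
\]
Then $Y_t=w_tZ+m(Y^{(1)}_{t+1},\ldots,Y^{(B)}_{t+1})$, where $Z$ is the variable at the root and the $Y^{(i)}_{t+1}$ are independent copies of $Y_{t+1}$. Each linear form in the maximum has Euclidean norm
\begin{equation}\label{eq:s}
s_t(w)\triangleq\Big(\sum_{j\geqslant0}w_{t+j}^2b^{-j}\Big)^{1/2}\leqslant\sum_{j\geqslant0}|w_{t+j}|\,b^{-j/2}.
\end{equation}
Hence $Y_t$ is $s_t(w)$-Lipschitz, and
\begin{equation}\label{eq:increment}
0\leqslant\E Y_{t-1}-\E Y_t=\E\,m\big((Y_t^{(i)}-\E Y_t)_i\big)\leqslant s_t(w)\sqrt{2\ln B}.
\end{equation}

\begin{definition}[width]
The \emph{width} of $w$ is $\Phi(w)\triangleq\lim_{t\to-\infty}\E Y_t$.
\end{definition}

By~\eqref{eq:s} and~\eqref{eq:increment}, $\E Y_t\leqslant\Phi(w)\leqslant C\norm w$. Moreover,
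\begin{equation}\label{eq:prefix}
\Phi(w)-\E Y_t\leqslant Cs_t(w)\qquad\text{if $w$ vanishes below $t$},
\end{equation}
because then $s_{t-j}(w)=b^{-j/2}s_t(w)$ for $j\geqslant0$.

\begin{lemma}\label{lem:basic}
The width extends to a shift-invariant, subadditive, positively homogeneous and $C$-Lipschitz function on $\ell_1(\Z)$. The limit $\gamma\triangleq\lim_{L\to\infty}\Phi(1^L)/L$ exists and is positive, and $\Phi(w)\geqslant\gamma\norm w$ for $w\geqslant0$.
\end{lemma}
\begin{proof}
Shift invariance follows from the definition. The variable $Y_t$ is a maximum of linear functions of $w$, so $\Phi$ is subadditive and homogeneous. Together with $\Phi(w)\leqslant C\norm w$, this gives the Lipschitz property and the extension. Subadditivity also gives the existence of $\gamma$, and shows that convolution satisfies
\begin{equation}\label{eq:conv}
\Phi(w*k)\leqslant\norm k\,\Phi(w)\qquad\text{for summable }k\geqslant0.
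\end{equation}
For $w\geqslant0$, the $\ell_1$ distance between $w*1^L$ and $\norm w1^L$ is $o(L)$. Taking $k=1^L$ and $L\to\infty$ gives $\Phi(w)\geqslant\gamma\norm w$. Finally, Jensen's inequality bounds the increment in~\eqref{eq:increment} from below by $w_t\,\E m(Z_1,\ldots,Z_B)$, where the $Z_i$ are independent standard normal variables. This expectation is positive since $d<d_R$.
\end{proof}

We measure the variation of a non-negative sequence by
\[
D(w)\triangleq\sum_{t\in\Z}\big(\sqrt{w_{t+1}}-\sqrt{w_t}\big)^2.
\]
This is a discrete version of one quarter of the Fisher information. The next lemma shows that variation always increases the width.

\begin{lemma}\label{lem:penalty}
Let $c_1\triangleq\frac{\gamma(B-1)}{2B(B+1)}$. Every non-negative $w\in\ell_1(\Z)$ satisfies
\[
\Phi(w)\geqslant\gamma\norm w+c_1D(w).
\]
\end{lemma}
\begin{proof}
By continuity, we may assume that $w$ has finite support. The idea is to move the part of the noise that is common to all siblings up to their parent.

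For the variables $Z_1,\ldots,Z_B$ at the children of a node, let $\bar Z$ be their mean, and let $Z_i^\circ\triangleq Z_i-\bar Z$. For a sequence $\tau$, define
\[
Y^\circ_t\triangleq m\big((\tau_{t+1}Z_i^\circ+Y^{\circ(i)}_{t+1})_i\big),\qquad\Phi^\circ(\tau)\triangleq\lim_{t\to-\infty}\E Y^\circ_t,
\]
with $Y_t^\circ=0$ for large $t$. Centering within families of siblings is an orthogonal projection, so it does not increase Lipschitz constants. The arguments above therefore apply to $\Phi^\circ$. It is Lipschitz on $\ell_1(\Z)$, and $\Phi^\circ(\tau)\geqslant\gamma^\circ\norm\tau$ for $\tau\geqslant0$, where $\gamma^\circ\triangleq\lim\Phi^\circ(1^L)/L$.

Now let $\tau_t\triangleq(\sum_{j\geqslant0}w_{t+j}^2B^{-j})^{1/2}$. We claim that $Y_t$ has the law of $\tau_tZ+Y_t^\circ$, with $Z$ independent of $Y^\circ_t$. This holds for large $t$. If it holds for $t+1$, then $Y_t$ has the law of
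\[
w_tZ+m\big((\tau_{t+1}Z_i+Y_{t+1}^{\circ(i)})_i\big)=w_tZ+\tau_{t+1}\bar Z+Y_t^\circ.
\]
The mean $\bar Z$ has variance $1/B$ and is independent of $(Z_i^\circ)_i$. Since $w_t^2+\tau_{t+1}^2/B=\tau_t^2$, the claim follows. Hence $\Phi(w)=\Phi^\circ(\tau)$.

For $w=1^L$, the sequence $\tau$ is within $O(1)$ of $(1-1/B)^{-1/2}1^L$ in $\ell_1$. Thus $\gamma^\circ=\gamma(1-1/B)^{1/2}$. With the probabilities $q_j\triangleq(1-1/B)B^{-j}$, we obtain
\[
\Phi(w)\geqslant\gamma\sum_t\Big(\sum_{j\geqslant0}q_jw_{t+j}^2\Big)^{1/2}.
\]
Let $\theta\triangleq q_0/(q_0+q_1)$. By concavity of the square root, the $t$th summand is at least
\[
(q_0+q_1)\big(\theta w_t^2+(1-\theta)w_{t+1}^2\big)^{1/2}+\sum_{j\geqslant2}q_jw_{t+j}.
\]
For $x,y\geqslant0$ that are not both zero,
\[
\sqrt{\theta x^2+(1-\theta)y^2}-\big(\theta x+(1-\theta)y\big)\geqslant\frac{\theta(1-\theta)(x-y)^2}{2\max\{x,y\}}\geqslant\frac{\theta(1-\theta)}2\big(\sqrt x-\sqrt y\big)^2.
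\]
Sum over $t$, and note that $(q_0+q_1)\theta(1-\theta)=\frac{B-1}{B(B+1)}$.
\end{proof}

For slowly varying weights, the increase in width is asymptotically proportional to $D(w)$. For a positive sequence $w$, let
\[
\eta_t\triangleq\ln\frac{w_{t+1}}{w_t},\quad\eta'_t\triangleq\eta_{t+1}-\eta_t,\quad\eta''_t\triangleq\eta'_{t+1}-\eta'_t,\quad\rho_t\triangleq|\eta_t|^3+|\eta'_t|^{3/2}+|\eta''_t|.
\]

\begin{lemma}[expansion of the width]\label{lem:expansion}
There are constants $\kappa\geqslant c_1$ and $\bar\eta>0$ such that every positive $w\in\ell_1(\Z)$ with $\sup_t|\eta_t|\leqslant\bar\eta$ satisfies
\[
\big|\Phi(w)-\gamma\norm w-\kappa D(w)\big|\leqslant C\sum_tw_t\rho_t.
\]
In addition, $\Phi(1^L)=\gamma L+O(1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:expansion}.
\end{proof}

\section{Weights of Minimum Width}\label{sec:optimal}

Define the \emph{squared-sine weights} of height $h$ by
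\[
w^h_t\triangleq\frac2{h+1}\sin^2\frac{\pi t}{h+1}\qquad(1\leqslant t\leqslant h).
\]
On sequences supported on $\{1,\ldots,h\}$, the quadratic form $\mathcal E(f)\triangleq\sum_{t\in\Z}(f_{t+1}-f_t)^2$ has the eigenvalues $4\sin^2\frac{j\pi}{2(h+1)}$, $1\leqslant j\leqslant h$. Its first unit eigenvector is $\sqrt{w^h}$. Thus $w^h$ minimizes $D$ among weight vectors of height $h$. The following theorem shows that it asymptotically minimizes the width as well.

\begin{theorem}\label{thm:tree}
The following hold as $h\to\infty$, uniformly over weight vectors $w$ of height $h$.
\begin{enumerate}
\item[(i)] $\Phi(w^h)=\gamma+\kappa\pi^2h^{-2}+O(h^{-3}\ln h)$.
\item[(ii)] $\Phi(w)\geqslant\gamma+(\kappa\pi^2-o(1))h^{-2}$.
\item[(iii)] If $\Phi(w)\leqslant\gamma+(1+\delta)\kappa\pi^2h^{-2}$ with $0\leqslant\delta\leqslant1$, then $\norm{w-w^h}\leqslant C\sqrt\delta+o(1)$.
\end{enumerate}
\end{theorem}
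\begin{proof}
(i) Let $n_t\triangleq\min\{t,h+1-t\}$. Choose a constant $t_0$ such that the logarithms of consecutive weights differ by at most $\bar\eta$ in the range $n_t\geqslant t_0$. Outside this range, replace $w^h$ by geometric tails that decay at ratio $e^{-\bar\eta}$ from the two end values. Since $w^h_t=O(n_t^2h^{-3})$, this changes the sequence in $\ell_1$, and also changes $D$, by $O(h^{-3})$.

The $j$th derivative of $t\mapsto\ln\sin\frac{\pi t}{h+1}$ is $O(n_t^{-j})$ for $j=1,2,3$. Hence the new sequence has $\rho_t=O(n_t^{-3})$ in the range $n_t\geqslant t_0$, and $\rho_t=O(1)$ in the tails. The error term of Lemma~\ref{lem:expansion} is therefore $O(h^{-3}\ln h)$. Part (i) follows because $D(w^h)=\pi^2h^{-2}+O(h^{-3})$.

(ii) Let $\ell\triangleq h^{3/4}$, let $k$ be the probability distribution on $\Z$ with $k_t\propto1/\cosh(t/\ell)$, and let $\tilde w\triangleq w*k$. The function $F(x)\triangleq\sum_sw_s/\cosh((x-s)/\ell)$ satisfies $|F^{(j)}|\leqslant C\ell^{-j}F$ for $j\leqslant3$. Thus $\tilde w$ has $\eta_t=O(\ell^{-1})$ and $\rho_t=O(\ell^{-3})=o(h^{-2})$. By~\eqref{eq:conv} and Lemma~\ref{lem:expansion},
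\[
\Phi(w)\geqslant\Phi(\tilde w)\geqslant\gamma+\kappa D(\tilde w)-o(h^{-2}).
\]
Let $I$ be the interval obtained by extending $\{1,\ldots,h\}$ by $\lceil h^{4/5}\rceil$ on both sides, and let $f$ be the restriction of $\sqrt{\tilde w}$ to $I$. The mass of $\tilde w$ outside $I$ is smaller than any power of $1/h$. Hence $\norm f_2=1-o(1)$ and $\mathcal E(f)=D(\tilde w)+o(h^{-2})$. Let $f_1\geqslant0$ be the first unit eigenvector of $\mathcal E$ on $I$, and let $f^\perp\triangleq f-\langle f,f_1\rangle f_1$. The first two eigenvalues are $(\pi^2+o(1))h^{-2}$ and $(4\pi^2+o(1))h^{-2}$. Therefore
\begin{equation}\label{eq:stability}
\Phi(w)\geqslant\gamma+\kappa\pi^2h^{-2}\big(1+3\norm{f^\perp}_2^2-o(1)\big).
\end{equation}

(iii) By~\eqref{eq:stability}, $\norm{f^\perp}_2^2\leqslant\delta/3+o(1)$. Since $\langle f,f_1\rangle\geqslant0$, we get $\norm{f-f_1}_2\leqslant C\sqrt\delta+o(1)$. The Cauchy--Schwarz inequality gives $\norm{f^2-f_1^2}\leqslant2\norm{f-f_1}_2$. Also $\norm{f_1^2-w^h}=o(1)$, so $\norm{\tilde w-w^h}\leqslant C\sqrt\delta+o(1)$.

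It remains to undo the smoothing. By Lemma~\ref{lem:penalty}, $D(w)=O(h^{-2})$. A shift by $s$ moves $w$ by at most $2|s|\sqrt{D(w)}$ in $\ell_1$. Hence $\norm{w-\tilde w}=O(\ell/h)=o(1)$.
\end{proof}

\section{From the Tree to Heights Beyond the Girth}\label{sec:girth}

In this section we assume that $g>8$, and we set $R\triangleq\lfloor g/8\rfloor$. Since $4(R+1)<g$, the descendants of a state, down to depth $R+1$, lie at distinct variable nodes.

The conditional expectation of $Y_t$, given the variables at depths $0,\ldots,R$, is a function of these variables. Let $u_t(e)$ be this function evaluated at the values of $z$ on the descendants of $e$. Thus $u_t(e)$ is an $s_t(w)$-Lipschitz function of $z$ with mean $\E Y_t$. Define
\[
\err(w)\triangleq\max_{t\geqslant0}\max_e|V_t(e)-u_t(e)|.
\]
The bound in the next lemma does not involve the height.

\begin{lemma}\label{lem:transfer}
If $w\geqslant0$ is supported on finitely many positive levels and $\norm w\leqslant1$, then
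\[
\E\,\err(w)\leqslant Cb^{-g/16}\sqrt{\ln N}.
\]
\end{lemma}
\begin{proof}
For a state $e=(v,J)$, consider the residual
\[
\xi_t(e)\triangleq w_tz_v+m\big((u_{t+1}(e'))_{e'\text{ a child of }e}\big)-u_t(e).
\]
Since $m$ is $1$-Lipschitz in $\ell_\infty$, backward induction gives $\err(w)\leqslant\sum_{t\geqslant0}\max_e|\xi_t(e)|$.

The residual depends only on descendants down to depth $R+1$, so we may compute its law on the infinite tree. There the variables $Y_t$ satisfy the recursion exactly, and hence
\[
|\xi_t|\leqslant|Y_t-u_t|+\max_{i\leqslant B}|Y_{t+1}^{(i)}-u_{t+1}^{(i)}|.
\]
Given the variables at depths at most $R$, the variable $Y_t$ is a Lipschitz function of the others, with constant $r_t\triangleq(\sum_{j>R}w_{t+j}^2b^{-j})^{1/2}$. Therefore
\[
\Pr\{|\xi_t(e)|>x(r_t+r_{t+1})\}\leqslant2(B+1)e^{-x^2/2}.
\]
A union bound over the $d_LN$ states gives $\E\max_e|\xi_t(e)|\leqslant C(r_t+r_{t+1})\sqrt{\ln N}$. Finally, $\sum_tr_t\leqslant\sum_{j>R}b^{-j/2}\leqslant Cb^{-g/16}$.
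\end{proof}

\begin{lemma}\label{lem:upper}
For every weight vector $w$, with probability at least $1-d_L/N$,
\[
\WSLO(w)\leqslant\Phi(w)+2s_0(w)\sqrt{\ln N}+\err(w).
\]
\end{lemma}
\begin{proof}
Each $u_0(e)$ has mean at most $\Phi(w)$. It exceeds its mean by more than $2s_0(w)\sqrt{\ln N}$ with probability at most $N^{-2}$. Apply~\eqref{eq:dp} and a union bound.
\end{proof}

For the converse, we find a root whose first levels are exceptionally noisy.

\begin{lemma}\label{lem:lower}
Fix an integer $K\geqslant1$ and $p\in(0,1)$. Suppose that $g\geqslant16\log_b\ln N$, and that an integer $k\geqslant0$ and a number $M\geqslant1$ satisfy
\begin{equation}\label{eq:budget}
24d_LM^2b^kB^K\leqslant\ln N.
\end{equation}
Split a weight vector as $w=w'+w''$, where $w'$ is its restriction to the levels $t\leqslant k+K$. Then, with probability at least $1-p-o(1)$,
\[
\WLO(w)\geqslant M\norm{w'}+\Phi(w'')-C_p\,s_k(w'')-\err(w'').
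\]
The constant $C_p$ does not depend on $K$. The term $o(1)$ tends to zero as $N\to\infty$, uniformly in $G,k,M$ and $w$.
\end{lemma}
\begin{proof}
By appending zeros, we may assume that the height exceeds $k+K$. For each variable node $v$, fix a $d$-tree with $k$ levels rooted at $v$. Let $\Lambda_v$ be the set of last edges of its level-$k$ paths. If $k=0$, let $\Lambda_v$ consist of the $d_L$ edges at $v$. Let $F_v$ contain the variable nodes of this $d$-tree, together with those of all descendants of $\Lambda_v$ down to depth $K$. Then $|F_v|\leqslant4d_Lb^kB^K$.

Let $E_v$ be the event that $z\geqslant M$ on $F_v$. A standard normal variable exceeds $M\geqslant1$ with probability at least $e^{-3M^2}$. By~\eqref{eq:budget}, $\Pr\{E_v\}\geqslant N^{-1/2}$.

Let $U_v$ be the average of $u_k(e)$ over $e\in\Lambda_v$, computed for the weights $w''$. Continue the fixed $d$-tree below level $k$ in a way that is optimal for $w''$. On the event $E_v$, this gives
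\begin{equation}\label{eq:planted}
\WLO(w)\geqslant M\norm{w'}+U_v-\err(w'').
\end{equation}
The standard deviation of $U_v$ is at most $s\triangleq s_k(w'')$. By~\eqref{eq:prefix}, its mean is at least $\Phi(w'')-Cs$. Call $v$ \emph{low} if $U_v<\E U_v-s\sqrt{2/p}$. By Chebyshev's inequality, this has probability at most $p/2$.

The variable $U_v$ depends only on levels $k+K+1,\ldots,k+R$ of the computation tree of $v$. We have $k\leqslant g/16$, so $4(k+R)<g$, and $K\leqslant R$ for large $N$. These levels are therefore disjoint from $F_v$, and $U_v$ is independent of $E_v$.

The set $F_v$ lies within distance $2(k+K)$ of $v$, and a ball of twice this radius has $(\ln N)^{O(1)}$ nodes. Hence we can choose $N^{1-o(1)}$ roots whose sets $F_v$ are pairwise disjoint. The number of chosen roots at which $E_v$ holds has mean $\bar n\geqslant N^{1/2-o(1)}$ and variance at most $\bar n$. It exceeds $\bar n/2$ with probability $1-o(1)$.

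The expected number of chosen roots that satisfy $E_v$ and are low is at most $p\bar n/2$. By Markov's inequality, this number is less than $\bar n/2$ with probability at least $1-p$. If both events occur, then some root satisfies $E_v$ and is not low. The lemma follows from~\eqref{eq:planted}.
\end{proof}

\section{The Least Height of a Certificate}\label{sec:height}

Define
\[
\sigma^*\triangleq1/\gamma,\qquad a\triangleq\pi\sqrt\kappa/\gamma,\qquad k_N\triangleq\lceil\log_b\ln N\rceil.
\]
The constants $\sigma^*$ and $a$ are positive and depend only on $d_L,d_R,d$. For a weight vector $w$ of height $H$, we say that $w$ \emph{succeeds} if the transmitted codeword is strongly $(H,w,d)$-locally optimal with probability tending to one. We say that $w$ \emph{fails} if the transmitted codeword is $(H,w,d)$-locally optimal with probability tending to zero. Heights and weights may depend on the graph and on $\sigma$, but not on the channel output. Unnormalized weights are understood to be divided by their sum.

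\begin{theorem}\label{thm:main}
Let $2\leqslant d<d_R$ and $b\geqslant2$. Consider $(d_L,d_R)$-regular Tanner codes over the Gaussian channel, and positive numbers $\eps=\eps_N$, such that
\begin{equation}\label{eq:regime}
N\to\infty,\qquad\eps\to0,\qquad g\geqslant16\log_b(\eps^{-1}\ln N).
\end{equation}
If $\sigma\geqslant\sigma^*+\eps$, then all weight vectors of all heights fail. If $\sigma=\sigma^*-\eps$, then the following hold for every fixed $\delta\in(0,1)$.
\begin{enumerate}
\item The weights $0^{k_N}\circ w^h$ succeed if $h\geqslant(1+\delta)a/\sqrt\eps$.
\item All weight vectors of height at most $k_N+(1-\delta)a/\sqrt\eps$ fail.
\item Let $w$ have height $k_N+h$, where $h=(1+o(1))a/\sqrt\eps$. If the probability of local-optimality stays bounded away from zero, then $\norm{w-0^{k_N}\circ w^h}\to0$.
\item All monotone weight vectors of height at most $k_N+c/\eps$ fail. The monotone weights $0^{k_N}\circ1^h$ succeed if $h\geqslant C/\eps$.
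\item The unit weights $1^H$ fail if $H\leqslant c\sqrt{\ln N}/\eps$, and succeed if $H\geqslant C\sqrt{\ln N}/\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:regime} and Lemma~\ref{lem:transfer}, $\E\,\err(w)\leqslant C\eps/\sqrt{\ln N}$. Thus $\err(w)=o(\eps)$ with probability $1-o(1)$, uniformly in $w$. We use the criterion~\eqref{eq:criterion} together with
\[
\frac1{\sigma^*\mp\eps}=\gamma\pm(1+o(1))\gamma^2\eps,\qquad\kappa\pi^2=a^2\gamma^2.
\]

\emph{Success.} Since $w^h_j=O(j^2h^{-3})$ and $b^{k_N}\geqslant\ln N$, the weights $w=0^{k_N}\circ w^h$ have $s_0(w)\sqrt{\ln N}=O(h^{-3})$. By Lemma~\ref{lem:upper} and Theorem~\ref{thm:tree}(i), with probability $1-o(1)$,
\[
\WSLO(w)\leqslant\gamma+(1+o(1))a^2\gamma^2h^{-2}+o(\eps).
\]
This proves part~1. For the normalized weights $0^{k_N}\circ1^h$, we have $\Phi(w)=\gamma+O(1/h)$ by Lemma~\ref{lem:expansion}, and $s_0(w)\sqrt{\ln N}=O(1/h)$. For the normalized unit weights, $\Phi(w)=\gamma+O(1/H)$ and $s_0(w)=O(1/H)$. Lemma~\ref{lem:upper} now gives the success statements in parts~4 and~5.

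\emph{A lower bound for all weights.} Fix $p\in(0,1)$ and $\alpha\in(0,\frac13]$. In the notation of Lemma~\ref{lem:lower}, the sequence $w''$ vanishes up to level $k+K$. The Cauchy--Schwarz inequality gives $w''_{k+j}\leqslant(j-K)D(w'')$ for $j>K$. By~\eqref{eq:s},
\[
s_k(w'')\leqslant D(w'')\sum_{j>K}(j-K)b^{-j/2}\leqslant Cb^{-K/2}D(w'').
\]
Choose $K$, depending on $p$ and $\alpha$, so that $C_ps_k(w'')\leqslant\alpha c_1D(w'')$. Take $M=\gamma+1$ and $k=k_N-K'$, where the constant $K'$ is large enough for~\eqref{eq:budget}. By Lemmas~\ref{lem:penalty} and~\ref{lem:lower}, with probability at least $1-p-o(1)$,
\begin{equation}\label{eq:master}
\WLO(w)\geqslant\gamma+\norm{w'}+(1-\alpha)\big(\Phi(w'')-\gamma\norm{w''}\big)-o(\eps).
\end{equation}
The right-hand side is at least $\gamma-o(\eps)$, and $p$ is arbitrary. This proves failure for $\sigma\geqslant\sigma^*+\eps$.

\emph{Parts 2--4.} Let $\sigma=\sigma^*-\eps$. Suppose that, along a subsequence, $w$ has height $k_N+h$ and the probability of local-optimality is at least $2p$. Then~\eqref{eq:master} and $\WLO(w)<1/\sigma$ can hold together, so
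\begin{equation}\label{eq:necessary}
\norm{w'}+(1-\alpha)\big(\Phi(w'')-\gamma\norm{w''}\big)\leqslant(1+o(1))\gamma^2\eps.
\end{equation}
In particular, $\norm{w''}\to1$. The sequence $w''$ is supported on $h'\triangleq h+K'-K$ consecutive levels, and $h'-h$ is a constant.

For part~2, append zeros so that $h=\lfloor(1-\delta)a/\sqrt\eps\rfloor$. Theorem~\ref{thm:tree}(ii) and~\eqref{eq:necessary} give $1-\alpha\leqslant(1-\delta)^2$. This is false if $\alpha<\delta$.

For part~3, \eqref{eq:necessary} and Theorem~\ref{thm:tree}(iii) show that $w''/\norm{w''}$ is within $C\sqrt\alpha+o(1)$ of $0^{k+K}\circ w^{h'}$. The latter is within $o(1)$ of $0^{k_N}\circ w^h$. Since $\alpha$ is arbitrary, part~3 follows.

For part~4, a monotone $w$ makes $w''$ attain its maximum at an end of its $h'$ levels. The jump to zero at that end gives $D(w'')\geqslant\norm{w''}/h'$. With $\alpha=\frac13$, Lemma~\ref{lem:penalty} and~\eqref{eq:necessary} imply that $h\geqslant(\frac23-o(1))c_1/(\gamma^2\eps)$.

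\emph{Failure of unit weights.} Apply Lemma~\ref{lem:lower} with $k=0$, $K=1$ and $M^2=\ln N/(24d_LB)$. Here $\norm{w'}=1/H$, $\Phi(w'')\geqslant\gamma(1-1/H)$ and $s_0(w'')=O(1/H)$. For every fixed $p$, with probability at least $1-p-o(1)$,
\[
\WLO(w)\geqslant\gamma+\frac M{2H}-o(\eps).
\]
This exceeds $1/\sigma$ if $H\leqslant M/(4\gamma^2\eps)$, which completes part~5.
\end{proof}

For single parity-check local codes, the \NWMS\ decoder with weights $w$ finds an $(H,w,2)$-locally optimal codeword in $H$ iterations whenever one exists~\cite{EH11}. The certificate is verified by $H$ rounds of the recursion for $V_t$. We obtain the following corollary.

\begin{corollary}
Consider $(d_L,d_R)$-regular LDPC codes with $d_L,d_R\geqslant3$, and let $d=2$. Assume~\eqref{eq:regime}, and let the Gaussian noise level be $\sigma^*-\eps$. Fix $\delta>0$, and let $h=\lceil(1+\delta)a/\sqrt\eps\rceil$. With probability tending to one, \NWMS\ with the weights $0^{k_N}\circ w^h$ returns the transmitted codeword after $k_N+h$ iterations, and this codeword has an ML certificate of the same height.
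\end{corollary}

\section{Discussion}\label{sec:discussion}

\paragraph{Why unit weights need many iterations.}
The proof identifies two losses. Unit weights put mass $1/H$ on the first level, and among $N$ roots there is one whose first level carries noise of order $\sqrt{\ln N}$. They also start and stop abruptly, which makes $D(w)$ of order $1/H$. Leading zeros remove the first loss. Tapering both ends reduces the second loss to order $1/h^2$. Geometric weights are monotone, so they are subject to part~4 of Theorem~\ref{thm:main}.

\paragraph{Heights beyond the girth.}
Regular Tanner graphs of logarithmic girth exist~\cite{Gal63}. For such graphs, condition~\eqref{eq:regime} allows $\eps=N^{-c}$ for a small constant $c$. The least height is then a power of $N$, and its leading constant is still determined by the tree. On the other hand, the first statement of Theorem~\ref{thm:main} shows that no height, however large, moves the threshold above $\sigma^*$.

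\paragraph{Scope.}
The lower bounds concern certificates. They do not exclude that \NWMS\ finds the transmitted codeword earlier, without a certificate. Both Lemma~\ref{lem:penalty} and Lemma~\ref{lem:expansion} use the Gaussian law. In particular, our results do not cover the simulations in~\cite{HE12}, which use a binary symmetric channel and a code of girth six. The constant $\kappa$ is specified in Appendix~\ref{app:expansion} through the fixed point of the tree recursion, and we have not evaluated it numerically.

\section{Conclusion}\label{sec:conclusion}

We determined how fast local-optimality approaches its Gaussian threshold for regular Tanner codes with $d<d_R$ and $b\geqslant2$. Under the girth condition~\eqref{eq:regime}, a vanishing gap $\eps$ requires height $\log_b\ln N+(a+o(1))/\sqrt\eps$. Squared-sine weights preceded by zeros attain this height, and they are asymptotically the only weights that do. Their dependence on $1/\eps$ is quadratically better than that of unit weights or of any other monotone weights.

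\appendix
\section{Proof of Lemma~\ref{lem:expansion}}\label{app:expansion}

We study the recursion for the centered law of $Y_t/w_t$. Let $\calX\triangleq L^1(\R,e^{|x|}dx)$, and let
\[
\calX_0\triangleq\Big\{\mu\in\calX:\int\mu=\int x\mu=0\Big\},\qquad\calX_1\triangleq\Big\{\nu\in\calX:\int\nu=1,\ \int x\nu=0\Big\}.
\]
Let $\varphi$ be the standard normal density. For $\nu\in\calX_1$, define
\begin{align*}
\psi(\nu)&\triangleq\int m(y)\prod_{j=1}^B\nu(y_j)\,dy,\\
\Gamma(\nu,\eta)(x)&\triangleq\int\varphi\big(x-e^\eta(m(y)-\psi(\nu))\big)\prod_{j=1}^B\nu(y_j)\,dy.
\end{align*}
If $X\in\R^B$ has independent coordinates with density $\nu$, then $\Gamma(\nu,\eta)$ is the density of $Z+e^\eta(m(X)-\E m(X))$.

Since $b\geqslant2$,
\begin{equation}\label{eq:gain}
e^{2|m(y)|}\leqslant\prod_je^{|y_j|}.
\end{equation}
For $e^\eta<3/2$ and bounded $t$, each derivative of $\varphi(\cdot-e^\eta(m-t))$ with respect to $(\eta,t)$ has $\calX$-norm $O(e^{2|m|})$. By~\eqref{eq:gain}, integrating this kernel gives a bounded multilinear map on $\calX$ that depends smoothly on $(\eta,t)$. The function $\psi$ is a bounded polynomial. Hence $\Gamma$ is a $C^\infty$ map into $\calX_1$ for $e^\eta<3/2$.

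\begin{proposition}\label{prop:fixed}
The map $\Gamma(\cdot,0)$ has a fixed point $\nu_*\in\calX_1$ that is a strictly positive probability density. Its derivative $A:\calX_0\to\calX_0$ at $\nu_*$ has spectral radius less than one.
\end{proposition}
\begin{proof}
\emph{Existence.} Let $s^2\triangleq b/(b-1)$. The non-decreasing $s$-Lipschitz functions $f$ with $\E f(Z)=0$ form a convex compact subset of $L^2(\varphi)$. For such an $f$, the variable $Z+m(f(Z_1),\ldots,f(Z_B))$ is Lipschitz with constant $(1+s^2/b)^{1/2}=s$. After centering, it has the law of $\hat f(Z)$ for a unique $\hat f$ in the same set. The map $f\mapsto\hat f$ is continuous, since monotone rearrangement does not increase $L^2$ distances. Schauder's theorem gives a fixed point. Its law has Gaussian tails and is a convolution with $\varphi$, so it has a positive density $\nu_*\in\calX_1$.

\emph{An auxiliary positive operator.} Let $\psi_*\triangleq\psi(\nu_*)$. Let $X$ have independent coordinates with density $\nu_*$, and let $X^{j,y}$ be $X$ with its $j$th coordinate replaced by $y$. Define
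\[
P(x,y)\triangleq\sum_{j=1}^B\E\big[\varphi\big(x-m(X^{j,y})+\psi_*\big)\,\partial_jm(X^{j,y})\big],\qquad(P\Delta)(x)\triangleq\int P(x,y)\Delta(y)\,dy.
\]
The derivative $\partial_jm$ is non-negative, and it equals $1/b$ when coordinate $j$ is the largest in its group. Hence $P(x,y)>0$ for all $x,y$. Since $\sum_j\partial_jm=1$ almost everywhere, $P\nu_*=\nu_*$.

The set $\{e^{-2|t|}\varphi(\cdot-t+\psi_*):t\in\R\}\cup\{0\}$ is compact in $\calX$. By~\eqref{eq:gain}, $P$ maps the unit ball into a multiple of the closed absolutely convex hull of this set. The same holds for $A$, apart from a rank-one term that comes from differentiating $\psi$. Thus $P$ and $A$ are compact.

We use the Krein--Rutman theorem~\cite{KR48} in the following form: if a compact positive operator on a Banach lattice has spectral radius $\varrho>0$, then its adjoint has a non-zero positive eigenvector with eigenvalue $\varrho$. It gives a function $\omega\geqslant0$ with $\omega(y)=O(e^{|y|})$ and $\int\omega(x)P(x,y)\,dx=\varrho\,\omega(y)$. Positivity of the kernel implies that $\omega>0$, and pairing with $\nu_*$ shows that $\varrho=1$. Normalize $\omega$ so that $\int\omega\nu_*=1$.

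\emph{The spectral gap.} By compactness, it suffices to show that $A\mu=\zeta\mu$ with $|\zeta|\geqslant1$ has no non-zero solution $\mu$ in the complexification of $\calX_0$. Let $\Delta(x)\triangleq\int_x^\infty\mu$. The two constraints on $\mu$ imply that $\Delta\in\calX$ and $\int\Delta=0$. Let $\psi'(\mu)$ be the derivative of $\psi$ at $\nu_*$ in direction $\mu$. For a smooth $f$ with compact support, integration by parts in $y$ gives
\begin{align*}
\int f\cdot A\mu&=\sum_j\int\E f\big(Z+m(X^{j,y})-\psi_*\big)\,\mu(y)\,dy-\psi'(\mu)\int f'\nu_*\\
&=\int f'\cdot\big(P\Delta-\psi'(\mu)\nu_*\big).
\end{align*}
The left-hand side equals $\zeta\int f'\Delta$. An integrable function that annihilates every such $f'$ is zero, so $\zeta\Delta-P\Delta$ is a multiple of $\nu_*$.

Let $\Delta_1\triangleq\Delta-(\int\omega\Delta)\nu_*$. Then $\zeta\Delta_1-P\Delta_1$ is also a multiple of $\nu_*$, and its integral against $\omega$ is zero. Hence $P\Delta_1=\zeta\Delta_1$. Suppose that $\Delta_1\neq0$. Since $\int\omega\Delta_1=0$, the complex argument of $\Delta_1$ is not constant. Therefore $|P\Delta_1|<P|\Delta_1|$ almost everywhere. Integrating against $\omega$ gives $|\zeta|<1$, a contradiction. Thus $\Delta$ is a multiple of $\nu_*$, and $\int\Delta=0$ forces $\Delta=0$ and $\mu=0$.
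\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
By Proposition~\ref{prop:fixed}, there are $\theta<1$ and an equivalent norm $\norm\cdot_*$ on $\calX_0$ in which $A$ has norm less than $\theta$. Choose a small ball $U\subset\calX_1$ around $\nu_*$, and then a small $\bar\eta$. For $|\eta|\leqslant\bar\eta$, the map $\Gamma(\cdot,\eta)$ is then a $\theta$-contraction of $U$ into itself. We also require that $\theta e^{\bar\eta}<1$ and $e^{2\bar\eta}<b$.

\emph{Step 1: the width as a sum over levels.} Fix $L$. Let $\nu_L\triangleq\nu_*$, and let $\nu_t\triangleq\Gamma(\nu_{t+1},\eta_t)$ for $-L\leqslant t<L$. Run the tree recursion upwards from level $L$, starting with independent values $\tilde Y_L=w_LX$, where $X$ has density $\nu_*$. By induction, $(\tilde Y_t-\E\tilde Y_t)/w_t$ has density $\nu_t$, and
\[
\E\tilde Y_{-L}=\sum_{-L<t\leqslant L}w_t\psi(\nu_t).
\]
Let $w^{(L)}$ be the restriction of $w$ to $-L\leqslant t<L$, and let $Y_{-L}$ be computed for $w^{(L)}$. Then $|\tilde Y_{-L}-Y_{-L}|$ is at most $w_L$ times the largest average of $|X|$ over the $n\triangleq b^{2L}$ leaves of a selected subtree. There are at most $(2^B)^n$ such subtrees. By Jensen's inequality for the exponential, the expectation of this largest average is at most
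\[
\frac1n\ln\Big((2^B)^n\big(\E e^{|X|}\big)^n\Big)=O(1).
\]
Also $s_{-L}(w^{(L)})=O(w_{-L})$. By~\eqref{eq:prefix},
\begin{equation}\label{eq:sum}
\Phi(w^{(L)})=\sum_{-L<t\leqslant L}w_t\psi(\nu_t)+O(w_{-L}+w_L).
\end{equation}
This step did not use the summability of $w$. For $w\equiv1$ it gives $\Phi(1^{2L})=2L\psi_*+O(1)$. Hence $\psi_*=\gamma$, and $\Phi(1^L)=\gamma L+O(1)$ for all $L$.

\emph{Step 2: an approximate solution.} Taylor's theorem gives
\[
\Gamma(\nu_*+\mu,\eta)=\nu_*+A\mu+\eta\chi_0+Q(\mu,\eta)+O(\norm\mu_*^3+|\eta|^3),
\]
where $\chi_0\in\calX_0$ and $Q$ is a bounded quadratic map into $\calX_0$. Define
\begin{gather*}
\chi_1\triangleq(I-A)^{-1}\chi_0,\qquad\chi_2\triangleq(I-A)^{-1}Q(\chi_1,1),\qquad\chi_3\triangleq(I-A)^{-1}A\chi_1,\\
\hat\nu_t\triangleq\nu_*+\eta_t\chi_1+\eta_t^2\chi_2+\eta'_t\chi_3.
\end{gather*}
Decrease $\bar\eta$, if necessary, so that $\hat\nu_t\in U$. Both $|\eta_t\eta'_t|$ and $|\eta_t'|^2$ are $O(\rho_t)$, the former by Young's inequality. Therefore
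\[
\hat\nu_{t+1}=\nu_*+\eta_t\chi_1+\eta_t^2\chi_2+\eta'_t(\chi_1+\chi_3)+O(\rho_t).
\]
Substituting this in the Taylor expansion gives $\Gamma(\hat\nu_{t+1},\eta_t)=\hat\nu_t+O(\rho_t)$. Thus $e_t\triangleq\norm{\nu_t-\hat\nu_t}_*$ satisfies
\[
w_te_t\leqslant\theta e^{\bar\eta}\,w_{t+1}e_{t+1}+Cw_t\rho_t.
\]
Since $e_L=O(1)$, summation gives $\sum_{|t|\leqslant L}w_te_t\leqslant C(w_L+\sum_tw_t\rho_t)$.

\emph{Step 3: summation by parts.} Expanding $\psi$ around $\nu_*$ gives constants $\alpha_1,\alpha_2,\alpha_3$ such that
\[
\psi(\nu_t)=\gamma+\alpha_1\eta_t+\alpha_2\eta_t^2+\alpha_3\eta'_t+O(\rho_t+e_t).
\]
Let $S\triangleq\sum_tw_t\rho_t$. Substitute in~\eqref{eq:sum}, and let $L\to\infty$. Since $w$ is summable, the boundary terms vanish, and
\[
\Phi(w)=\gamma\norm w+\sum_tw_t\big(\alpha_1\eta_t+\alpha_2\eta_t^2+\alpha_3\eta'_t\big)+O(S).
\]
We have $w_{t+1}=w_te^{\eta_t}$. The telescoping identities $\sum_t(w_{t+1}-w_t)=0$ and $\sum_t(w_{t+1}\eta_{t+1}-w_t\eta_t)=0$ therefore give
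\[
\sum_tw_t\eta_t=-\frac12\sum_tw_t\eta_t^2+O(S),\qquad\sum_tw_t\eta'_t=-\sum_tw_t\eta_t^2+O(S).
\]
Moreover, $D(w)=\sum_tw_t(e^{\eta_t/2}-1)^2=\frac14\sum_tw_t\eta_t^2+O(S)$. The expansion follows, with
\[
\kappa\triangleq4\big(\alpha_2-\alpha_1/2-\alpha_3\big).
\]

Finally, take $w_t=1/\cosh(t/\ell)$ and let $\ell\to\infty$. Then $D(w)/\norm w=\Theta(\ell^{-2})$, whereas $S/\norm w=O(\ell^{-3})$. Comparison with Lemma~\ref{lem:penalty} shows that $\kappa\geqslant c_1$.
\end{proof}

\end{document}
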